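# Sharp Adaptive Estimation of the Inner Product of Two Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the inner product of two sequences observed in Gaussian white noise. They lie in an $l_p$ body and an $l_q$ body, $p,q\ge2$, with smoothness indices $(\alpha,\beta)$ that are only known to belong to a given compact set. In the irregular region $\alpha+\beta<1/2$ we find the price of adaptation class by class. Among estimators that attain the minimax exponent on every class, the best risk equals a modulus of continuity, up to a term of smaller order than the usual logarithmically inflated rate. One projection estimator attains this bound on all these classes. When $\alpha\ne\beta$, adaptation to the rougher signal turns out to be free: if the index of the smoother signal is known, no logarithm is lost. If its body is known and the rougher signal lies in a Sobolev ellipsoid, a second estimator attains even the minimax constant. The result on rates is extended to regression with bounded responses and uniform design on $[0,1]$.

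**Mathematics Subject Classifications:** primary 62G05; secondary 62G20, 62C20

**Key words and phrases:** Adaptive estimation, bilinear functionals, exact constants, minimax risk, modulus of continuity, optimal recovery.

## 1 Introduction

When the squared norm of a signal cannot be estimated at the parametric rate, ignorance of its smoothness costs a logarithmic factor in the risk. We ask what it costs for the inner product of two signals, each with its own unknown smoothness. This is the simplest model for the bilinear functionals of semiparametric statistics, such as the expected conditional covariance.

For one signal, the division into a regular and an irregular region goes back to Bickel and Ritov (1988). Donoho and Nussbaum (1990) linked the problem to optimal recovery. Efromovich and Low (1996) proved that adaptation in the irregular region replaces the squared noise level $\varepsilon^2$ by $\varepsilon^2\sqrt{\log\varepsilon^{-1}}$ in the rate; see also Laurent and Massart (2000) and Cai and Low (2006).

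Our starting point is Klemelä (2006). Following the linear theory of Klemelä and Tsybakov (2001), he describes the exact adaptive risk over $l_p$ bodies as a modulus of continuity evaluated at an "effective noise". That noise is stated there with the first power of the logarithm, although the upper bounds just cited need only its square root. We use the idea of that article and none of its bounds.

For two signals, Robins et al. (2009) showed in regression models that the minimax rate is governed by the sum of the smoothness indices. The closest work to ours is Liu et al. (2021). They attain this rate adaptively, with the Efromovich–Low factor, and prove that the factor cannot be removed on all classes at once. To our knowledge, neither the classes on which it must be paid nor the constants were known. The classes are only partially ordered, and this changes the nature of the answer.

We observe
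$$x_i=\theta_i+\varepsilon z_i,\qquad y_i=\mu_i+\varepsilon z_i',\qquad i=1,2,\dots, \tag{1}$$
where all $z_i,z_i'$ are independent standard Gaussian variables. The functional is
$$T=T(\theta,\mu)=\sum_{i=1}^\infty\theta_i\mu_i .$$
For $\alpha>0$ and $2\le p\le\infty$, define the $l_p$ body
$$\Theta_{\alpha,p,L}=\{\theta:\ \|(i^{\alpha+1/2-1/p}\theta_i)\|_p\le L\}.$$
For $\nu=(\alpha,\beta)$ put $\Sigma_\nu=\Theta_{\alpha,p,L}\times\Theta_{\beta,q,M}$. Throughout,
$$n=\varepsilon^{-2},\qquad \ell=\log n,\qquad \gamma=\alpha+\beta,\qquad r(\nu)=\min\Big\{\frac{2\gamma}{2\gamma+1},\frac12\Big\}.$$
The minimax rate on $\Sigma_\nu$ is $n^{-r(\nu)}$. In the irregular region $\gamma<1/2$, the rate with the Efromovich–Low factor is
$$\varphi_\nu=(\sqrt\ell/n)^{r(\nu)} .$$

Let $\nu$ range over a known compact set, and let $p,q\ge2$. We prove the following for irregular classes.

1. Among estimators attaining the minimax exponent on every class of the range, the smallest risk on $\Sigma_\nu$ is $\Psi_\nu+o(\varphi_\nu)$, where $\Psi_\nu$ is the largest of three moduli of continuity. One estimator attains this for every $\nu$, without knowing $p,q,L,M$.

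2. When $\alpha<\beta$, the price depends only on those competing classes whose first index is at most $\alpha$. If $\beta$ is the largest second index in the range, the same estimator has the minimax rate, with no logarithm.

3. When $\alpha<\beta$, $p=2$ and $\beta,q,M$ are known, there is an estimator that is asymptotically exactly minimax without knowing $\alpha$ or $L$.

4. For $\alpha<\beta$ with $\beta$ known, the logarithm can also be removed in regression with bounded responses and uniform design on $[0,1]$.

Several ingredients have earlier sources. The selection principle is that of Lepski (1990), and moduli between two classes were developed for linear functionals by Cai and Low (2005). Slowly growing blocks are familiar from Cavalier and Tsybakov (2001), and random sign priors from Ingster and Suslina (2003). Keeping the rougher function under both hypotheses is a device of Robins et al. (2009). Liu, Mukherjee and Robins (2020) study the Cauchy–Schwarz bound on the bias of a bilinear estimator for a different purpose. Plugging in an estimated ellipsoid radius is due to Golubev; see Ji and Nussbaum (2017).

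Section 2 defines the estimator and states the results. Section 3 studies the moduli, Section 4 proves the main theorem, and the remaining proofs are in the appendices.

Limits are taken as $n\to\infty$. We write $\log_+u=\max\{\log u,0\}$ and $\|X\|_{L_m}=(E|X|^m)^{1/m}$. The Euclidean norm is $\|\cdot\|$.

## 2 Definition of the estimator and results

**Scale of classes.** The range of adaptation is a compact set $\mathcal A\subset(0,\infty)^2$. Let $\alpha^*,\beta^*,\gamma^*$ be the maxima of $\alpha,\beta,\alpha+\beta$ on $\mathcal A$. The numbers $p,q\in[2,\infty]$ and $L,M>0$ are arbitrary and fixed, and $\rho\ge1$ is the power of the loss. Put
$$N_\nu=n^{2-2r(\nu)},$$
so that $n\le N_\nu<n^2$ and $\sqrt{N_\nu}/n=n^{-r(\nu)}$.

### 2.1 Definition of the estimator

The estimator is a partial sum of the products $x_iy_i$. Its cut-off is chosen from both the products and the squares of the observations.

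**Blocks.** Intervals of indices are sets of integers. A number is *dyadic* if it equals $2^m$ with $m=0,1,\dots$. Let $\mathcal N$ be the set of dyadic numbers in $[n/\ell,n^2]$, and let $K=\lceil\sqrt{\log\ell}\,\rceil$. The *blocks* are the nonempty intervals $(2^{(j-1)/K},2^{j/K}]$, $j\ge0$. For dyadic $N$ put
$$I_N=(N/2,N],\qquad W_N=(2^{-K}N,N].$$
For large $n$ and $N\in\mathcal N$, the window $W_N$ consists of $K^2$ blocks.

**Block statistics.** For a finite set $S$ of indices let
$$\hat a_S=\sum_{i\in S}(x_i^2-1/n),\qquad \hat b_S=\sum_{i\in S}(y_i^2-1/n),\qquad \hat c_S=\sum_{i\in S}x_iy_i .$$
Their means are denoted by $a_S,b_S,c_S$. Let $\hat v_N=(\hat v_N^a,\hat v_N^b,\hat v_N^c)\in\mathbf R^{3K^2}$ have the components
$$\frac{n\hat a_B}{\sqrt{2|B|}},\qquad \frac{n\hat b_B}{\sqrt{2|B|}},\qquad \frac{n\hat c_B}{\sqrt{|B|}}, \tag{2}$$
where $B$ runs through the blocks of $W_N$. Its mean is $v_N=(v_N^a,v_N^b,v_N^c)$.

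**Tests.** Let $\mathcal Q_{\nu,N}\subset\mathbf R^{3K^2}$ be the box obtained by applying the normalization (2) to all arrays with
$$0\le a_B\le\ell N^{-2\alpha},\qquad 0\le b_B\le\ell N^{-2\beta},\qquad c_B=0 .$$
We call $N\in\mathcal N$ *significant* if
$$\operatorname{dist}^2(\hat v_N,\mathcal Q_{\nu,N})>\rho\log_+(N/N_\nu)+\ell^{3/4}\quad\text{for every }\nu\in\mathcal A. \tag{3}$$

**Adaptive estimator.** Put
$$\tau(N,s)=N^{1+2s}/n^2+\ell^5\sqrt N/n .$$
Let $\hat N$ be the largest $N\in\mathcal N$ that satisfies at least one of the following conditions:

- (A) $N\le\max\{2n/\ell,\ n^{2/(2\gamma^*+1)}\}$;
- (B) $\hat a_{I_N}>\tau(N,\beta^*)$ or $\hat b_{I_N}>\tau(N,\alpha^*)$;
- (C) $N$ is significant.

The estimator is
$$\hat T=\sum_{i\le\hat N}x_iy_i .$$
It depends only on $\varepsilon$, $\rho$ and $\mathcal A$.

### 2.2 Results

The maximal risk and the minimax risk are
$$\mathcal R(\tilde T,\nu)=\sup_{(\theta,\mu)\in\Sigma_\nu}\|\tilde T-T\|_{L_\rho},\qquad \mathcal R^*(\nu)=\inf_{\tilde T}\mathcal R(\tilde T,\nu).$$
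An estimator is *exponent adaptive* if $\mathcal R(\tilde T,\nu)\le n^{-r(\nu)+o(1)}$ for each $\nu\in\mathcal A$. Thus it may lose any power of a logarithm, but not a power of $n$.

For $w=w_1w_2\in\{00,01,10,11\}$ define
$$D_w^2(\theta,\mu)=\sum_i\Big(\theta_i^2\mu_i^2+\frac{w_1}2\theta_i^4+\frac{w_2}2\mu_i^4\Big),$$
$$\Omega_w(\delta)=\sup\{T(\theta,\mu):(\theta,\mu)\in\Sigma_\nu,\ D_w(\theta,\mu)\le\delta\}.$$
The range enters through three exponents. With $\nu'=(\alpha',\beta')$ running through $\mathcal A$, let
$$r_0=\max r(\nu'),\qquad r_1(s)=\max_{\alpha'\le s}r(\nu'),\qquad r_2(s)=\max_{\beta'\le s}r(\nu').$$
For $t\ge r(\nu)$ put $\delta(t)=\sqrt{2\rho(t-r(\nu))\ell}\,/n$. The three effective noises are
$$\delta_0=\delta(r_0),\qquad\delta_1=\delta(r_1(\alpha)),\qquad\delta_2=\delta(r_2(\beta)),$$
and the normalizing factor is
$$\Psi_\nu=\max\{\Omega_{11}(\delta_0),\ \Omega_{01}(\delta_1),\ \Omega_{10}(\delta_2)\}.$$

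**Theorem 1** *The estimator $\hat T$ is exponent adaptive. For every $\nu\in\mathcal A$ with $\gamma<1/2$,*
$$\mathcal R(\hat T,\nu)\le\Psi_\nu+o(\varphi_\nu), \tag{4}$$
*and every exponent adaptive estimator $\tilde T$ satisfies*
$$\mathcal R(\tilde T,\nu)\ge\Psi_\nu-o(\varphi_\nu). \tag{5}$$

On some classes the same estimator loses nothing in the rate.

**Theorem 2** *Let $\nu\in\mathcal A$.*

*(i) Suppose that $\gamma<1/2$, and that $\alpha<\beta=\beta^*$, or $\beta<\alpha=\alpha^*$, or $\gamma=\gamma^*$. Then*
$$\mathcal R(\hat T,\nu)\asymp\mathcal R^*(\nu)\asymp n^{-r(\nu)}.$$

*(ii) If $\gamma>1/2$, then $\hat T$ is efficient: uniformly on $\Sigma_\nu$,*
$$\Big\|\hat T-T-\varepsilon\sum_i(\theta_iz_i'+\mu_iz_i)\Big\|_{L_\rho}=o(\varepsilon).$$

If the body of the smoother signal is known, the constant can be kept too.

**Theorem 3** *Let $p=2$, and let $\beta<1/2$, $q$ and $M$ be known. There is an estimator $T^\circ$, not depending on $\alpha$ or $L$, such that*
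$$\mathcal R(T^\circ,\nu)\sim\mathcal R^*(\nu)$$
*for all $L>0$ and all $0<\alpha<\min\{\beta,1/2-\beta\}$.*

For the last result let $(X_j,U_j,V_j)$, $j=1,\dots,n$, be i.i.d., with $X_j$ uniform on $[0,1]$ and $|U_j|,|V_j|\le1$. Put $f(t)=E(U_1\mid X_1=t)$ and $g(t)=E(V_1\mid X_1=t)$. The expected conditional covariance is $EU_1V_1-\int fg$.

**Theorem 4** *Let $\beta<1/2$ be known. There is an estimator $\check T$, depending only on $\beta$ and $n$, with the following property. For all $L,M>0$ and $0<\alpha<\min\{\beta,1/2-\beta\}$,*
$$\sup\Big\|\check T-\int_0^1fg\Big\|_{L_2}=O\big(n^{-2\gamma/(2\gamma+1)}\big).$$
*The supremum is over all such distributions with $|f(t)-f(t')|\le L|t-t'|^\alpha$ and $|g(t)-g(t')|\le M|t-t'|^\beta$.*

This is the minimax rate for known $\alpha$ (Robins et al., 2009).

### 2.3 Discussion

#### 2.3.1 The normalizing factor and optimal recovery

The three moduli correspond to testing a randomly signed pair $(\theta,\mu)$ against $(0,0)$, $(\theta,0)$ and $(0,\mu)$. To evaluate them, let $\omega_w$ be the supremum of $\int_0^\infty fg$ over functions on $(0,\infty)$ with
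$$\|t^{\alpha+1/2-1/p}f\|_p\le L,\qquad\|t^{\beta+1/2-1/q}g\|_q\le M,\qquad\int\Big(f^2g^2+\frac{w_1}2f^4+\frac{w_2}2g^4\Big)\le1. \tag{6}$$

**Theorem 5** *Let $\nu\in\mathcal A$, $\gamma<1/2$ and $r=r(\nu)$.*

*(i) If $w=00$ or $\alpha=\beta$, then $0<\omega_w<\infty$ and $\Omega_w(\delta)\sim\omega_w\delta^r$ as $\delta\to0$.*

*(ii) If $\alpha<\beta$, then $\Psi_\nu=\omega_{00}\delta_1^r+o(\varphi_\nu)$. If $\beta<\alpha$, the same holds with $\delta_2$.*

*(iii) If $\alpha=\beta$, then $\omega_w<\omega_{00}$ for $w\ne00$.*

*(iv) The constant $\omega_{00}$ depends on $\nu$ only through $\gamma$. For $p=q=2$,*
$$\omega_{00}=\{(2\gamma+1)LM\}^{1-r}\Big(\frac{2\gamma+1}{2\gamma+2}\Big)^{r/2}.$$

For two Sobolev ellipsoids with $\alpha<\beta$, $\gamma<1/2$ and $r_1(\alpha)>r$, the optimal adaptive risk is therefore asymptotic to
$$\{(2\gamma+1)LM\}^{1-r}\Big\{\frac{2\gamma+1}{\gamma+1}\,\rho\,\big(r_1(\alpha)-r\big)\frac{\log n}{n^2}\Big\}^{r/2}.$$

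#### 2.3.2 Where the logarithm is paid

Let $\mathcal A$ be a rectangle and let $\nu\in\mathcal A$ be irregular. Theorems 1, 2 and 5 then give a complete dichotomy.

| Position of $\nu$ | Optimal rate is $\varphi_\nu$ if | Optimal rate is $n^{-r(\nu)}$ if |
|---|---|---|
| $\alpha<\beta$ | $\beta<\beta^*$ | $\beta=\beta^*$ |
| $\beta<\alpha$ | $\alpha<\alpha^*$ | $\alpha=\alpha^*$ |
| $\alpha=\beta$ | $\nu\ne(\alpha^*,\beta^*)$ | $\nu=(\alpha^*,\beta^*)$ |

The reason for the asymmetry is the following. At the critical frequency $N$, energies are observed with error $\sqrt N/n\approx N^{-\gamma}$. If $\alpha<\beta$, a least favourable $\theta$ has energy $N^{-2\alpha}$ there, which exceeds this error by a power of $n$. Its roughness can be read from the data, and classes with a larger first index stop being competitors.

#### 2.3.3 The diagonal

When $\alpha=\beta$, both energies lie at the detection boundary, and they enter the modulus. Take for example $\mathcal A=[s_*,s^*]^2$ with $s^*\ge1/2$, so that $r_0=r_1=r_2=1/2$. Along a line $\alpha+\beta=\gamma<1/2$ the exact constant is then the same at every point off the diagonal. By Theorem 5 (iii), it is strictly smaller on the diagonal.

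#### 2.3.4 Scope

The limits hold for each fixed $\nu$ and are not claimed to be uniform in $\nu$. We do not treat $p<2$, $q<2$ or functionals of derivatives, and we give no constant at $\gamma=1/2$. If $\mathcal A$ is not a rectangle, there may be classes with $\Psi_\nu=o(\varphi_\nu)$ that Theorem 2 does not cover. On these we prove only that the risk is $o(\varphi_\nu)$. Theorem 4 assumes a known design density, which Liu et al. (2021) do not.

## 3 Proof of Theorem 5

We begin with this proof because its lemmas are needed later. Positive constants $C,c$ may depend on $\nu,p,q,L,M,\rho,\mathcal A$. All bounds hold for large $n$, uniformly on $\Sigma_\nu$. We write $r=r(\nu)$ and $\varphi=\varphi_\nu$.

By Hölder's inequality, for every $\nu$ and $u>0$,
$$\sum_{i>u}\theta_i^2\le Cu^{-2\alpha},\qquad\sum_{i>u}\mu_i^2\le Cu^{-2\beta},\qquad\sum_{i>u}|\theta_i\mu_i|\le Cu^{-\gamma}. \tag{7}$$
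The same bounds hold for integrals of functions satisfying (6). Since $2^K=\ell^{o(1)}$, every block $B\subset W_N$, $N\in\mathcal N$, satisfies
$$N\ell^{-o(1)}\le|B|\le N,\qquad a_B\le\ell N^{-2\alpha},\qquad b_B\le\ell N^{-2\beta}. \tag{8}$$
In the rest of this section $\gamma<1/2$.

**Flattening.** Given $(\theta,\mu)\in\Sigma_\nu$ and $N\in\mathcal N$, put
$$\bar\theta_i=\sqrt{a_B/|B|},\qquad\bar\mu_i=|c_B|/\sqrt{|B|a_B},\qquad i\in B\subset W_N,$$
with $0/0=0$. Both sequences vanish outside $W_N$.

**Lemma 6** *With $\kappa=2^{(\gamma+1)/K}=1+o(1)$, we have $(\bar\theta,\bar\mu)\in\kappa\Sigma_\nu$ and $T(\bar\theta,\bar\mu)=\sum_{B\subset W_N}|c_B|$. Moreover,*
$$n^2D_w^2(\bar\theta,\bar\mu)\le\|v_N^c\|^2+w_1\|v_N^a\|^2+w_2\|v_N^b\|^2\le n^2D_w^2(\theta,\mu).$$

*Proof.* By the Cauchy–Schwarz inequality, $\bar\mu_i^2\le b_B/|B|$. As $p,q\ge2$, Jensen's inequality shows that flattening does not increase the $l_p$ norm of $\theta$, or the $l_q$ norm of $\mu$, on any block. The weights vary by a factor at most $\kappa$ within a block, which gives the first claim. The formula for $T$ and the left inequality follow by substitution. The right inequality is Cauchy–Schwarz on each block. □

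**The critical window.** Let $N^*=\varphi^{-1/\gamma}=N_\nu\ell^{-1/(2\gamma+1)}$, so that $\sqrt{N^*\ell}/n=\varphi$. Let $N^+$ be the dyadic number in $[2^{K/2}N^*,2^{K/2+1}N^*)$, and put $N^-=2^{-K}N^+$. Then $N^+\in\mathcal N$, $N^+\le N_\nu$, $n=(N^+)^{\gamma+1/2+o(1)}$, and
$$(N^+)^{-\gamma}=o(\varphi),\qquad\sqrt{N^-\ell}/n=o(\varphi),\qquad\sqrt{N^+\ell}/n\le\ell\varphi. \tag{9}$$
Fix $\eta>0$. If $s\ge\gamma/2+\eta$ and $0\le e_B\le\ell(N^+)^{-2s}$ for all blocks of $W_{N^+}$, then by (8)
$$\sum_{B\subset W_{N^+}}n^2e_B^2/|B|\le n^{o(1)}(N^+)^{2\gamma-4s}=o(1). \tag{10}$$

**Lemma 7** *Let $\delta=O(\sqrt\ell/n)$. There is a pair $(\bar\theta,\bar\mu)\in\kappa\Sigma_\nu$, supported on $W_{N^+}$, with*
$$D_w(\bar\theta,\bar\mu)\le\delta,\qquad T(\bar\theta,\bar\mu)\ge\Omega_w(\delta)-o(\varphi),\qquad\max_i(\bar\theta_i^2+\bar\mu_i^2)=o(1/n).$$
*If $\alpha<\beta$, then also $\sum\bar\mu_i^4=o(n^{-2})$.*

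*Proof.* Take a pair within $o(\varphi)$ of the supremum $\Omega_w(\delta)$. Indices $i\le N^-$ contribute at most $\delta\sqrt{N^-}$ to $T$, and indices $i>N^+$ at most $C(N^+)^{-\gamma}$. Both are $o(\varphi)$ by (9). Now flatten on $W_{N^+}$ and apply Lemma 6. The squared entries are at most $C/|B|=o(1/n)$. The last claim follows from (8) and (10) with $s=\beta$. □

**Lemma 8** *If $\alpha<\beta$, then for every fixed $k\ge0$,*
$$\sum_{N\ \mathrm{dyadic}}N^{-\beta}\min\{\ell^kN^{1/4}n^{-1/2},\ N^{-\alpha}\}=o(n^{-r}).$$

*Proof.* Split the sum at $N'=n^{2/(4\alpha+1)}$, where $(N')^{1/4}n^{-1/2}=(N')^{-\alpha}$. The part above $N'$ is at most $C(N')^{-\gamma}$. The part below is at most $C\ell^{k+1}\max\{n^{-1/2},(N')^{-\gamma}\}$. Finally, $r<1/2$, and $r<2\gamma/(4\alpha+1)$ because $\gamma>2\alpha$. □

**Proof of (i).** The bound $\int fg\le u^{1/2}+Cu^{-\gamma}$ shows that $\omega_w<\infty$. Small multiples of the indicator of $[1,2]$ show that $\omega_w>0$.

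The dilation $(f,g)\mapsto(N^{-\alpha-1/2}f(\cdot/N),\,N^{-\beta-1/2}g(\cdot/N))$ preserves the two norms in (6) and multiplies $\int fg$ by $N^{-\gamma}$. If $w=00$ or $\alpha=\beta$, it multiplies the last integral in (6) by $N^{-2\gamma-1}$. Hence replacing the bound $1$ in (6) by $\delta^2$ changes the supremum to $\omega_w\delta^r$.

The step functions $f(t)=\theta_{\lceil t\rceil}$ and $g(t)=\mu_{\lceil t\rceil}$ now give $\Omega_w(\delta)\le\omega_w\delta^r$. Conversely, take nonnegative $f,g$ satisfying (6), restrict them to $[1/k,k]$, and dilate with $N^{-2\gamma-1}=\delta^2$. Flatten them as in Lemma 6, with the cells $(i-1,i]$ as blocks and integrals in place of sums. This gives a pair in $(1+O(k/N))\Sigma_\nu$ with $D_w\le\delta$ and $T\ge\delta^r\int_{1/k}^kfg$. Rescale the pair into $\Sigma_\nu$, let $\delta\to0$, and then let $k\to\infty$. This proves (i).

We record a consequence, valid for all $w$ and all irregular $\nu$. For $0\le\delta<\delta'$, multiplying both sequences by $\sqrt{\delta/\delta'}$ gives $\Omega_w(\delta)\ge(\delta/\delta')\Omega_w(\delta')$. Since $\Omega_w(\delta')\le\Omega_{00}(\delta')\le\omega_{00}(\delta')^r$, we obtain
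$$\Omega_w(\delta')\le\Omega_w(\delta)+\omega_{00}(\delta'-\delta)^r. \tag{11}$$

**Proof of (ii).** Let $\alpha<\beta$. If $w_1=1$ and $D_w\le\delta$, then $a_{I_N}\le\delta\sqrt N$ for all dyadic $N$. By (7) and Lemma 8, both $\Omega_{11}(\delta_0)$ and $\Omega_{10}(\delta_2)$ are $o(\varphi)$. Lemma 7 with $w=00$, together with (11), gives $\Omega_{01}(\delta_1)\ge\Omega_{00}(\delta_1)-o(\varphi)$. Since $\Omega_{01}\le\Omega_{00}$, the claim follows from (i). The other case is symmetric.

**Proof of (iii).** Let $f,g$ satisfy (6) with $w=01$. For $0<u_0<u$,
$$\int fg\le u_0^{1/2}+Cu_0^{-\alpha}\Big(u\int g^4\Big)^{1/4}+Cu^{-\gamma}.$$
Choose $u_0,u$ so that the two outer terms sum to at most $\omega_{00}/4$. If $\int fg\ge\omega_{00}/2$, then $\int g^4\ge c$. Thus $\int f^2g^2\le1-c/2$, and $\int fg\le(1-c/2)^{r/2}\omega_{00}$. Hence $\omega_{01}<\omega_{00}$. The case $w=10$ is symmetric, and $\omega_{11}\le\omega_{01}$.

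**Proof of (iv).** The substitution $(f,g)\mapsto(t^hf,t^{-h}g)$ proves the first claim. For $p=q=2$, the nonnegative products $F=fg$ allowed by (6) are exactly those with $\int t^\gamma F\le LM$ and $\int F^2\le1$. Necessity is Cauchy–Schwarz, and for sufficiency take $f^2=t^{\beta-\alpha}FL/M$.

With $h_u(t)=(1-(t/u)^\gamma)_+$ we have
$$\int F\le\|h_u\|_2+LMu^{-\gamma}.$$
Equality holds for $F=h_u/\|h_u\|_2$ when $u$ is chosen so that $\int t^\gamma F=LM$. For this $F$, integration gives
$$\omega_{00}^2=\frac{2\gamma+1}{2\gamma+2}\,u,\qquad LM=\frac{\omega_{00}u^\gamma}{2\gamma+1}.$$
Eliminating $u$ yields the formula. □

## 4 Proof of Theorem 1

### 4.1 Preliminary lemmas

In this subsection $\nu\in\mathcal A$ is arbitrary. The first lemma is a standard variant of Lemma 1 of Laurent and Massart (2000).

**Lemma 9** *Let $\zeta$ be a standard Gaussian vector and $H$ a symmetric matrix. Put $S=\zeta^\top H\zeta-\operatorname{tr}H+h^\top\zeta$ and $\sigma^2=2\|H\|_F^2+\|h\|^2$. Then, for $t>0$ and $m\ge1$,*
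$$P\big(S>\sigma\sqrt{2t}+2\|H\|_{op}\,t\big)\le e^{-t},\qquad\|S\|_{L_m}\le C_m\sigma .$$

*Proof.* Diagonalizing $H$ gives
$$\log Ee^{uS}\le\frac{u^2\sigma^2}{2(1-2u\|H\|_{op})},\qquad 0<u<\frac1{2\|H\|_{op}} .$$
Chernoff's bound gives the first claim. Apply it to $S$ and $-S$, and use $\|H\|_{op}\le\sigma$, to get the second. □

For $N\in\mathcal N$, the variances of $\hat a_{I_N},\hat b_{I_N},\hat c_{I_N}$ are at most $CN/n^2$, by (7). Let $G$ be the event that, for all $N\in\mathcal N$, each of these three statistics is within $\ell^5\sqrt N/(2n)$ of its mean. Lemma 9 gives
$$P(G^c)\le C\ell e^{-\ell^2}. \tag{12}$$

**Lemma 10** *For $N\in\mathcal N$ and $0<u\le\ell^2$,*
$$P(\|\hat v_N-v_N\|^2>u)\le\exp\{-u/2+\ell^{1/2}\}.$$

*Proof.* Let $e=(e_{B1},e_{B2},e_{B3})_B$ be a unit vector. Then $\langle e,\hat v_N-v_N\rangle$ has the form of Lemma 9. The matrix $H$ acts on $(z_i,z_i')$, $i\in B$, as
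$$H_i=\frac1{\sqrt{|B|}}\begin{pmatrix}e_{B1}/\sqrt2&e_{B3}/2\\ e_{B3}/2&e_{B2}/\sqrt2\end{pmatrix},$$
and the corresponding part of $h$ is $2\sqrt n\,H_i(\theta_i,\mu_i)^\top$. We have $2\|H\|_F^2=1$. Since $|B|\ge n/\ell^2$, also $\|H\|_{op}\le\ell/\sqrt n$ and, by (7),
$$\|h\|^2\le4\ell^2(a_{W_N}+b_{W_N})\le n^{-c}.$$

Take an $\ell^{-2}$-net of the unit sphere with at most $(3\ell^2)^{3K^2}$ points. For $t\le\ell^2/2$, Lemma 9 and the union bound show that
$$\|\hat v_N-v_N\|^2\le2t(1+5\ell^{-2})\le2t+5$$
outside an event of probability $(3\ell^2)^{3K^2}e^{-t}$. We may assume $u>6$. Take $t=u/2-3$ and note that $K^2\log\ell=o(\ell^{1/2})$. □

### 4.2 Lemmas for the upper bound

Put $\xi_N=\sum_{i\le N}(x_iy_i-\theta_i\mu_i)$. Then
$$\hat T-T=\xi_{\hat N}-\sum_{i>\hat N}\theta_i\mu_i. \tag{13}$$
We bound the two terms in turn. Let $N_1=\min\mathcal N$.

**Lemma 11** *For every $\nu\in\mathcal A$ we have $\|\xi_{\hat N}\|_{L_\rho}=O(n^{-r})$. If $\gamma>1/2$, then $\|\xi_{\hat N}-\xi_{N_1}\|_{L_\rho}=o(n^{-1/2})$.*

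*Proof.* Let $\bar N=\max\{2n/\ell,\ C_1n^{2/(2\gamma+1)}\}$ with a large constant $C_1\ge1$. Consider $N\in\mathcal N$ with $N>\bar N$.

Condition (A) fails, since $\gamma\le\gamma^*$. By (7) and $\beta\le\beta^*$, we have $a_{I_N}\le N^{1+2\beta^*}/n^2$, and similarly for $b_{I_N}$. So (B) fails on $G$.

For (C), note that (7) and (8) give
$$\operatorname{dist}(v_N,\mathcal Q_{\nu,N})=\|v_N^c\|\le\ell^{o(1)}nN^{-\gamma-1/2}\le\ell^{1/8}.$$
Put $\lambda=\rho\log_+(N/N_\nu)\le\rho\ell$. If $N$ is significant, then (3) holds for the true $\nu$, and therefore
$$\|\hat v_N-v_N\|^2>\big(\sqrt{\lambda+\ell^{3/4}}-\ell^{1/8}\big)^2\ge\lambda+\tfrac34\ell^{3/4}.$$
Apply Lemma 10 and sum over the $O(\ell)$ members of $\mathcal N$ that are at least $N$. This gives
$$P(\{\hat N\ge N\}\cap G)\le C\ell\,(N_\nu/N)^{\rho/2}e^{-\ell^{3/4}/4}. \tag{14}$$

Now write $\Delta_N=\hat c_{I_N}-c_{I_N}$, so that
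$$\xi_{\hat N}-\xi_{N_1}=\sum_{N\in\mathcal N,\ N>N_1}\Delta_N1\{\hat N\ge N\}.$$
The terms with $N\le\bar N$ have total $L_\rho$ norm at most $C\sqrt{\bar N}/n$. On $G$, by (14), each remaining term has norm at most $C\ell^6n^{-r}e^{-\ell^{3/4}/(4\rho)}$. The contribution of $G^c$ is smaller than any power of $1/n$, by (12) and the Cauchy–Schwarz inequality. Hence
$$\|\xi_{\hat N}-\xi_{N_1}\|_{L_\rho}\le C\sqrt{\bar N}/n+o(n^{-r}).$$
Both claims follow, because $\|\xi_{N_1}\|_{L_\rho}\le Cn^{-1/2}$. □

**Lemma 12** *If $\nu\in\mathcal A$ and $\gamma<1/2$, then $\big\|\sum_{i>\hat N}\theta_i\mu_i\big\|_{L_\rho}\le\Psi_\nu+o(\varphi)$.*

*Proof.* Let $Z=\max_{N\in\mathcal N}\|\hat v_N-v_N\|$. Lemmas 9 and 10 give
$$\|Z\|_{L_{2\rho}}\le\ell^2,\qquad P(Z^2>\ell^{3/4})\le e^{-\ell^{3/4}/3}.$$

*Reduction to one window.* No $N\in\mathcal N$ above $\hat N$ is significant. The right side of (3) is at most $C\ell$, and the $c$-components vanish on every box. So for such $N$,
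$$|c_{I_N}|\le\frac{\sqrt N}n\|v_N^c\|\le\frac{\sqrt N}n(C\sqrt\ell+Z). \tag{15}$$
Sum (15) up to $N^+$, and use (7) beyond $N^+$. By (9),
$$\Big|\sum_{i>\hat N}\theta_i\mu_i\Big|\le C\ell\varphi(1+Z).$$
Thus the event $Z^2>\ell^{3/4}$ contributes $o(\varphi)$ to the $L_\rho$ norm.

From now on assume $Z^2\le\ell^{3/4}$. Sum (15) only up to $N^-$. Then (7) and (9) give
$$\Big|\sum_{i>\hat N}\theta_i\mu_i\Big|\le o(\varphi)+S\,1\{\hat N<N^+\},\qquad S=\sum_{B\subset W_{N^+}}|c_B| .$$
Suppose that $\hat N<N^+$, and write $N=N^+$ and $v=v_{N}$. Then (3) fails for some $\nu'=(\alpha',\beta')\in\mathcal A$. Since $N\le N_\nu$,
$$\operatorname{dist}^2(v,\mathcal Q_{\nu',N})\le2\rho\,(r(\nu')-r)_+\,\ell+C\ell^{7/8}. \tag{16}$$
On the other hand, Lemma 6 gives, for each $w$,
$$S\le\kappa^2\,\Omega_w\Big(n^{-1}\sqrt{\|v^c\|^2+w_1\|v^a\|^2+w_2\|v^b\|^2}\Big). \tag{17}$$
Fix $\eta>0$. We choose $w$ according to the position of $\nu'$. The remainder terms below are uniform in $\nu'$.

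*The case $\alpha<\beta$.* Suppose first that $\alpha'>\alpha+\eta$. Then (16) implies
$$a_B\le\ell N^{-2\alpha-2\eta}+C\sqrt{\ell N}/n\le n^{-c}N^{-2\alpha}$$
with $c=c(\eta)>0$, because $\sqrt N/n=N^{-\gamma+o(1)}$ and $\gamma>2\alpha$. Hence $S\le\sum_B\sqrt{a_Bb_B}=o(\varphi)$.

Suppose next that $\alpha'\le\alpha+\eta$. Then $r(\nu')\le r_1(\alpha+\eta)$. Also $\|v^b\|=o(1)$, by (8) and (10). So (16), (17) and (11) give
$$S\le\Omega_{01}\big(\delta(r_1(\alpha+\eta))\big)+o(\varphi). \tag{18}$$
The case $\beta<\alpha$ is symmetric.

*The case $\alpha=\beta$.* By (10), the $a$-part of every point of $\mathcal Q_{\nu',N}$ has norm $o(1)$ if $\alpha'>\alpha+\eta$. The same holds for the $b$-part if $\beta'>\beta+\eta$. There are four possibilities.

- If both indices of $\nu'$ exceed $\alpha+\eta$, then (16) bounds $\|v\|$, and $S\le\Omega_{11}(\delta_0)+o(\varphi)$.
- If only $\beta'$ does, then (16) bounds $\|v^b\|^2+\|v^c\|^2$, and (18) holds.
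- If only $\alpha'$ does, then likewise $S\le\Omega_{10}(\delta(r_2(\beta+\eta)))+o(\varphi)$.
- If neither does, then $r(\nu')\le r+4\eta$. Taking $w=00$ gives $S\le C\eta^{r/2}\varphi+o(\varphi)$.

Since $\mathcal A$ is compact and $r(\cdot)$ is continuous, $r_1(\alpha+\eta)\to r_1(\alpha)$ and $r_2(\beta+\eta)\to r_2(\beta)$ as $\eta\to0$. By (11), in every case
$$S\le\Psi_\nu+\epsilon(\eta)\varphi+o(\varphi),$$
where $\epsilon(\eta)\to0$ as $\eta\to0$. As $\eta$ is arbitrary, the lemma follows. □

### 4.3 Lower bound in Theorem 1

Fix $w\ne00$ and a finitely supported pair $(\theta^\circ,\mu^\circ)$. Let $\chi_i$ be independent symmetric signs. Denote by $P_1$ and $P_0$ the laws of the observations under the priors
$$(\theta_i,\mu_i)=\chi_i(\theta_i^\circ,\mu_i^\circ)\qquad\text{and}\qquad(\theta_i,\mu_i)=\chi_i\big((1-w_1)\theta_i^\circ,(1-w_2)\mu_i^\circ\big).$$
The functional equals $T(\theta^\circ,\mu^\circ)$ under the first prior and $0$ under the second.

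**Lemma 13** *Suppose that $n\max_i\{(\theta_i^\circ)^2+(\mu_i^\circ)^2\}\to0$. For fixed $t\in(0,1)$ and every event $F$,*
$$P_1(F)\le\exp\Big\{(1+o(1))\frac t2\,n^2D_w^2(\theta^\circ,\mu^\circ)\Big\}\,P_0(F)^{t/(1+t)} .$$

*Proof.* Let $w=01$. Fix $i$, and write $(u,v)=\sqrt n(\theta_i^\circ,\mu_i^\circ)$ and $(X,Y)=\sqrt n(x_i,y_i)$. Under $P_0$ the variables $X,Y$ are independent, $Y$ is standard Gaussian, and $E_0X^2=1+u^2$. The likelihood ratio of this coordinate is
$$\Lambda_i=e^{-v^2/2}\{\cosh(vY)+\tanh(uX)\sinh(vY)\}.$$
Put $d_i^2=u^2v^2+v^4/2$. Then
$$E_0(\Lambda_i-1)^2=\cosh(v^2)-1+\sinh(v^2)\,E_0\tanh^2(uX)\le(1+o(1))d_i^2 .$$
Also $|\Lambda_i-1|\le Cd_i(1+X^2+Y^2)e^{|Y|}$, so $E_0|\Lambda_i-1|^3=o(d_i^2)$, uniformly in $i$.

For $z\ge-1$,
$$(1+z)^{1+t}\le1+(1+t)z+\tfrac12t(1+t)z^2+C|z|^3 .$$
Since $\sum d_i^2=n^2D_w^2$, independence gives
$$E_0\prod_i\Lambda_i^{1+t}\le\exp\{(1+o(1))\tfrac12t(1+t)n^2D_w^2\}.$$
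Hölder's inequality proves the claim for $w=01$.

The case $w=10$ is symmetric. For $w=11$, rotate each pair of observations so that $(u,v)$ becomes $(0,\sqrt{u^2+v^2})$. The same calculation then applies with $d_i^2=(u^2+v^2)^2/2$. □

*Proof of (5).* Let $(w,\delta)$ be one of $(11,\delta_0)$, $(01,\delta_1)$, $(10,\delta_2)$. We may assume $\delta>0$, since $\Omega_w(0)=0$. Fix $\eta\in(0,1)$, and let $(\theta^\circ,\mu^\circ)$ be $1-\eta$ times the pair of Lemma 7. For large $n$, the first prior is supported on $\Sigma_\nu$.

Choose $\nu'\in\mathcal A$ attaining the maximum that defines $r_0$, $r_1(\alpha)$ or $r_2(\beta)$, respectively. The bodies contain zero and increase when the smoothness index decreases. Hence the second prior is supported on $\Sigma_{\nu'}$.

Let $\tilde T$ be exponent adaptive, and let $F=\{|\tilde T|>\eta\varphi\}$. By Markov's inequality,
$$P_0(F)\le\Big(\frac{\mathcal R(\tilde T,\nu')}{\eta\varphi}\Big)^\rho\le\exp\{-n^2\delta^2/2+o(\ell)\}.$$
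Lemma 13 with $t=\eta$ yields
$$\log P_1(F)\le\frac\eta2n^2\delta^2\Big\{(1-\eta)^4-\frac1{1+\eta}\Big\}+o(\ell)\longrightarrow-\infty,$$
because $n^2\delta^2$ is a positive multiple of $\ell$. Thus, with $P_1$-probability tending to one, the error of $\tilde T$ is at least
$$(1-\eta)^2\Omega_w(\delta)-\eta\varphi-o(\varphi).$$
Since $\Omega_w(\delta)=O(\varphi)$ and $\eta$ is arbitrary, (5) follows. □

### 4.4 Completion of the proof of Theorem 1

For $\gamma<1/2$ we have $n^{-r}=o(\varphi)$, so (13) and Lemmas 11 and 12 prove (4). For $\gamma\ge1/2$, the last term of (13) is at most $C(n/\ell)^{-\gamma}$ in absolute value, and Lemma 11 gives $\mathcal R(\hat T,\nu)\le C\sqrt{\ell/n}$. Therefore $\hat T$ is exponent adaptive. The lower bound was proved in Section 4.3. □

## A Proof of Theorem 2

**Minimax lower bound.** We show that
$$\mathcal R^*(\nu)\ge cn^{-r}\quad\text{whenever }\gamma<1/2. \tag{19}$$
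By symmetry assume $\alpha\le\beta$. Take the dyadic $N\in[N_\nu,2N_\nu)$ and $c_0=\min\{L,M,1\}$. Put
$$\theta_i^\circ=c_0N^{-\alpha-1/2},\qquad\mu_i^\circ=c_0N^{-\beta-1/2},\qquad i\in I_N,$$
and zero elsewhere. Both priors of Section 4.3 with $w=01$ are supported on $\Sigma_\nu$. Moreover $n^2D_{01}^2\le1$ and $T_1=T(\theta^\circ,\mu^\circ)\asymp n^{-r}$.

Lemma 13 with $t=1/2$ gives $P_1(F)\le2P_0(F)^{1/3}$ for $F=\{\tilde T>T_1/2\}$. So either $P_0(F)\ge1/64$ or $P_1(F^c)\ge1/2$. This proves (19).

**Upper bound in (i).** By Lemma 11, it remains to bound the last term of (13). If $\gamma=\gamma^*$, then (A) gives $\hat N\ge N_\nu/2$, and (7) applies.

Let $\alpha<\beta=\beta^*$. Condition (B) fails for all $N\in\mathcal N$ above $\hat N$. On $G$ this implies $a_{I_N}\le2\tau(N,\beta)$. Together with (7), we get
$$|c_{I_N}|\le\sqrt{a_{I_N}b_{I_N}}\le C\min\Big\{\frac{\sqrt N}n,\ N^{-\gamma}\Big\}+CN^{-\beta}\min\{\ell^3N^{1/4}n^{-1/2},\ N^{-\alpha}\}. \tag{20}$$
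The first terms sum to $O(n^{-r})$, and the second to $o(n^{-r})$ by Lemma 8. Indices above $\max\mathcal N$ contribute $O(n^{-2\gamma})=o(n^{-r})$. On $G^c$ the omitted sum is bounded by a constant, and (12) applies. The case $\beta<\alpha=\alpha^*$ is symmetric.

**Proof of (ii).** The last term of (13) is $O((n/\ell)^{-\gamma})=o(\varepsilon)$. By Lemma 11 we may replace $\xi_{\hat N}$ by
$$\xi_{N_1}=\varepsilon\sum_{i\le N_1}(\theta_iz_i'+\mu_iz_i)+\varepsilon^2\sum_{i\le N_1}z_iz_i' .$$
The second term has $L_\rho$ norm $O(\sqrt{N_1}/n)=o(\varepsilon)$. By (7), extending the first sum to all $i$ changes it by $o(\varepsilon)$. □

## B Proof of Theorem 3

We first estimate the block energies of $\theta$ from a small part of the information. We then use a minimax estimator for the class that these energies define.

**Splitting.** With new independent standard Gaussian variables $z_i''$, put
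$$x_i^{(1)}=x_i+\varepsilon\ell^{1/2}z_i'',\qquad x_i^{(2)}=x_i-\varepsilon\ell^{-1/2}z_i'' .$$
These are independent observations of $\theta$, with noise variances $\varepsilon_1^2=(1+\ell)/n$ and $\varepsilon_2^2=(1+1/\ell)/n$. Add independent noise to $y$ so that its variance is also $\varepsilon_2^2$.

**First stage.** For each block $B\subset[1,\max\mathcal N]$ let
$$\tilde a_B=\sum_{i\in B}\{(x_i^{(1)})^2-\varepsilon_1^2\}.$$
Keep $B$ if $\tilde a_B>\ell^6\sqrt{|B|}/n$. For a kept block, let $u_B$ be the smallest integer power of $1+1/\ell$ that is at least $(1+2/\ell)\tilde a_B$. Put $u_B=0$ for all other blocks, and define
$$\mathcal C(u)=\Big\{\vartheta:\sum_{i\in B}\vartheta_i^2\le u_B\text{ for every block }B\Big\}.$$

**Second stage.** There are countably many possible arrays $u$. For each, choose an estimator whose maximal risk over $\mathcal C(u)\times\Theta_{\beta,q,M}$, at noise level $\varepsilon_2$, is within $1/n$ of the minimax risk. Apply it to the modified $y$ and to $x^{(2)}$, after replacing $x^{(2)}$ by fresh pure noise of level $\varepsilon_2$ outside the kept blocks. Truncate the result to $[-n,n]$.

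This defines $T^\circ$. Averaging over the auxiliary noise makes it nonrandomized and does not increase the risk.

**Analysis.** Apply Lemma 9 with $t=\ell^2$. Outside an event of probability $C\ell^2e^{-\ell^2}$, every examined block satisfies
$$|\tilde a_B-a_B|\le C\ell\varepsilon_1\sqrt{a_B}+C\ell^2\varepsilon_1^2\sqrt{|B|}\le a_B/\ell+C\ell^4\sqrt{|B|}/n .$$
The exceptional event is negligible because of the truncation. Outside it,
$$a_B\le u_B\le(1+C/\ell)a_B\ \text{ on kept blocks},\qquad a_B\le2\ell^6\sqrt{|B|}/n\ \text{ on the other examined blocks}.$$

Let $\theta'$ be the restriction of $\theta$ to the kept blocks. The weights $i^{2\alpha}$ vary by at most $2^{2\alpha/K}$ on a block. Hence, for a deterministic $\lambda=1+o(1)$ with $\lambda\varepsilon\ge\varepsilon_2$,
$$\theta'\in\mathcal C(u)\subset\Theta_{\alpha,2,\lambda L}.$$
The minimax risk is nondecreasing in the noise level and in both radii. Multiplying all three by $\lambda$ multiplies it by $\lambda^2$. So, conditionally on $x^{(1)}$, the $L_\rho$ error of $T^\circ$ for $T(\theta',\mu)$ is at most $\lambda^2\mathcal R^*(\nu)+1/n$.

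For dyadic $N\le\max\mathcal N$, the energy of $\theta-\theta'$ on $I_N$ is at most $2K\ell^6\sqrt N/n$. Thus (7) and Lemma 8 give
$$|T(\theta,\mu)-T(\theta',\mu)|=o(n^{-r}).$$
By (19), $\mathcal R(T^\circ,\nu)\le(1+o(1))\mathcal R^*(\nu)$. The reverse inequality holds by definition. □

## C Proof of Theorem 4

**The estimator.** Let $(\phi_i)$ be the Haar basis, ordered so that $\phi_1=1$ and each $I_N$, $N\ge2$, is one resolution level. The coefficients $\theta_i$ of $f$ and $\mu_i$ of $g$ satisfy (7), and $\int fg=T(\theta,\mu)$. Put $k_S(t,t')=\sum_{i\in S}\phi_i(t)\phi_i(t')$ and
$$\check a_S=\frac1{n(n-1)}\sum_{j\ne j'}U_jU_{j'}k_S(X_j,X_{j'}),\qquad\check c_S=\frac1{n(n-1)}\sum_{j\ne j'}U_jV_{j'}k_S(X_j,X_{j'}).$$
These are unbiased for $a_S$ and $c_S$. Let $\check N$ be the largest dyadic $N\in[n,n^2]$ such that $N\le2n$ or $\check a_{I_N}>\tau(N,\beta)$. Define $\check T=\check c_{[1,\check N]}$.

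**Deviations.** For $S=I_N$ or $S=[1,N]$, with $N\in[n,n^2]$ dyadic,
$$|k_S|\le N,\qquad\int|k_S(t,t')|\,dt'\le1,\qquad\int k_S^2(t,t')\,dt'\le N .$$
In the Hoeffding decompositions, the linear terms are therefore averages of bounded variables. The degenerate terms have variance at most $CN/n^2$. Hence
$$\operatorname{Var}\check c_{[1,N]}\le C(1/n+N/n^2)\le CN/n^2. \tag{21}$$

We use the following consequence of the inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Theorem 3.4.8). Let $h$ be a bounded symmetric degenerate kernel of i.i.d. variables $O_j$, and let
$$A=\max\Big\{\|h\|_\infty,\ \big(n\sup_oEh^2(o,O_1)\big)^{1/2},\ n\,(Eh^2)^{1/2}\Big\}.$$
Then, with universal constants,
$$P\Big(\Big|\sum_{j\ne j'}h(O_j,O_{j'})\Big|>At\Big)\le Ce^{-c\sqrt t},\qquad t\ge1 .$$
For the degenerate part of $\check a_{I_N}$ we have $A\le Cn\sqrt N$, since $N\le n^2$. Hoeffding's inequality handles the linear part. So, outside an event of probability $C\ell e^{-c\ell^2}$,
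$$|\check a_{I_N}-a_{I_N}|\le\ell^5\sqrt N/(2n)\quad\text{for all dyadic }N\in[n,n^2].$$
The exceptional event is negligible because $|\check T|\le n^2$.

**Risk.** Outside that event, $\check N\le C_1N_\nu$, because $a_{I_N}\le N^{1+2\beta}/n^2$ for larger $N$. By (21), the stochastic error there has $L_2$ norm at most
$$C\sum_{N\le C_1N_\nu}\sqrt N/n=O(n^{-r}),$$
where the sum is over dyadic $N$.

For dyadic $N\in(\check N,n^2]$ we have $a_{I_N}\le2\tau(N,\beta)$, so (20) holds. As in Appendix A, the omitted part of $T$ is $O(n^{-r})$. □
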